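\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\A}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bI}{\mathbf I}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\x}{\boldsymbol\beta}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
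\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\model}{\mathcal M}

\title{Column sparsity in convex block-sparse linear regression --\\ a lower bound for arbitrary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block structure lets measurement matrices be sparser. Suppose that $k$ out of $M$ groups of size $g$ are active, and put $L=\log(M/k)$. If the groups are large enough, non-convex decoders succeed with $O(kg)$ rows and a constant number of non-zeros per column. We show that the convex $\ell_{2,1}$ program cannot do the same.

For $k\ge L\ge3$ and every $g$, a real matrix with $n$ rows and at most $d$ non-zeros per column must satisfy $nd^2=\Omega(kgL/\log L)$ if the program recovers all $k$-block-sparse vectors. The same holds for any decoder with a uniform, constant-factor $\ell_{2,1}/\ell_{2,1}$ guarantee. No expansion, isometry or normalization is assumed. With $O(kg)$ rows the bound is nearly attained for large groups: when $L$ is large and $g\ge L^2$, there are binary matrices that work with $d=O(\sqrt L+L/\log g)$. If also $k\ge L$, this value of $d$ is optimal up to a factor $O(\sqrt{\log L})$.
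\end{abstract}

\section{Introduction}

We start from the linear recovery problem: an unknown $\x^\star\in\R^p$ is observed through $\y=\X\x^\star$, where $\X\in\R^{n\times p}$, and a decoder $\Delta$ returns an estimate $\widehat\x=\Delta(\y)$. Two numbers describe the cost of $\X$. One is the number $n$ of rows. The other is the \emph{column sparsity} $d$, the largest number of non-zeros in a column, which controls storage and the time to apply $\X$ and $\X^T$.

\medskip\noindent\textbf{Sparse measurement matrices:}
For $s$-sparse signals, adjacency matrices of lossless expanders give an $\ell_1/\ell_1$ guarantee for basis pursuit with $n=O(s\log(p/s))$ and $d=O(\log(p/s))$ \cite{BGIKS}. The analysis goes through expansion and the restricted isometry property in $\ell_1$ (RIP-1). With this many rows, RIP-1 matrices cannot be sparser by more than a constant factor \cite{Nachin}. It is natural to ask how much additional structure in the signal can help.

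\medskip\noindent\textbf{Block-sparse models:}
We study the following structure.

\begin{definition}
Let $\model$ be a partition of $\{1,\dots,p\}$ into $M$ groups of size $g$. A vector is \emph{$k$-block-sparse} if it vanishes outside $k$ of the groups. Throughout, $L:=\log(M/k)$.
\end{definition}

The standard convex decoder for this model is
\begin{equation}\label{eq:BP}
\min_{\x}\ \|\x\|_{2,1}\quad\text{subject to: }\ \X\x=\y,
\qquad\text{where }\ \|\x\|_{2,1}:=\sum_{\G\in\model}\|\x_\G\|_2 .
\end{equation}
With dense matrices, $\Theta(kg+kL)$ rows are sufficient and necessary for it \cite{EM,ADR}. With sparse matrices, the best parameters were found for non-convex decoders \cite{IR,BBC}. In particular, Indyk and Razenshteyn \cite{IR} obtain a model-based $\ell_1/\ell_1$ guarantee with $d=O(1+L/\log g)$ and $n=O(kg(1+L/\log g))$. For $g\ge M/k$, this means constant column sparsity and $O(kg)$ rows.

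Kyrillidis, Bah, Hasheminezhad, Tran-Dinh, Baldassarre and Cevher \cite{source} analyzed \eqref{eq:BP} on such model-based expanders. They proved the guarantee
\begin{equation}\label{eq:guar}
\|\widehat\x-\x^\star\|_{2,1}\le C_1\,\sigma_k(\x^\star)\qquad\text{for all }\x^\star\in\R^p,
\end{equation}
where $\sigma_k$ is the $\ell_{2,1}$-distance to the set of $k$-block-sparse vectors. Their theorem needs an expansion parameter of order $1/g$, so its degree grows with the group size. This leaves open whether a better analysis, or better matrices, can bring the convex program down to the non-convex parameters.

\subsection{Contributions}

Our main result shows that this is impossible. If $k\ge L\ge3$, then \eqref{eq:guar} with constant $C_1$ forces
\[
n\,d^2=\Omega\big(kg\,L/\log L\big)
\]
for every real matrix, every decoder and every group size. Uniform exact recovery by \eqref{eq:BP} forces the same bound. With $O(kg)$ rows, therefore, no group size brings $d$ below order $\sqrt{L/\log L}$.

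We complement this with a construction which shows that the square root is correct. For large $L$ and $g\ge L^2$, binary matrices with $O(kg)$ rows and $d=O(\sqrt L+L/\log g)$ achieve \eqref{eq:guar}. So, for $k\ge L$, larger groups help the convex program until $\log g$ reaches about $\sqrt L$, and further growth gains at most a factor $O(\sqrt{\log L})$.

\section{Preliminaries}

Vectors and matrices are in boldface, $[p]=\{1,\dots,p\}$, and $\be_j$ is a standard basis vector. We write $\z_{\mathcal S}$ for $\z$ with the coordinates outside $\mathcal S$ set to zero, where $\mathcal S$ is a set of coordinates or of groups. Logarithms are natural. For a set $\B$ of columns, $\Gamma(\B)$ is the set of rows in which one of them is non-zero. We say that \eqref{eq:BP} \emph{recovers} $\x^\star$ if $\x^\star$ is its unique solution for $\y=\X\x^\star$.

\medskip\noindent\textbf{Two facts on the $\ell_{2,1}$-norm:}
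First, by Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\|\z\|_{2,1}\le\sqrt q\,\|\z\|_2\qquad\text{if $\z$ is $q$-block-sparse.}
\end{equation}
Second, say that $\X$ has the \emph{group null-space property with constant $\gamma<1/2$} if $\|\z_{\mathcal S}\|_{2,1}\le\gamma\|\z\|_{2,1}$ for all $\z\in\ker\X$ and all sets $\mathcal S$ of $k$ groups. As in \cite{source}, every solution of \eqref{eq:BP} then obeys \eqref{eq:guar} with $C_1=2/(1-2\gamma)$. Indeed, for $\z=\widehat\x-\x^\star$ and $\mathcal S$ the $k$ largest groups of $\x^\star$,
\[
\|\x^\star\|_{2,1}\ge\|\x^\star+\z\|_{2,1}\ge\|\x^\star\|_{2,1}-2\sigma_k(\x^\star)+\|\z\|_{2,1}-2\|\z_{\mathcal S}\|_{2,1}.
\]

\section{Problem statement}

We leave the designer free to choose both the positions and the values of the non-zeros.

\medskip\noindent\textsc{Question:} {\it Given $M$, $k$ and $g$, what is the smallest column sparsity of a real matrix with $O(kg)$ rows for which \eqref{eq:BP} recovers every $k$-block-sparse vector, or for which some decoder achieves \eqref{eq:guar} with constant $C_1$? Does it become a constant when $g$ is large?}

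\section{Main results}

The first theorem produces a signal whose measurements have a much cheaper explanation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\Lambda:=\min\{k,L\}\ge3$, $g\ge1$, $d\ge1$ and $\eta\in(0,1)$. Let $\X\in\R^{n\times Mg}$ have at most $d$ non-zeros per column, and assume that
\begin{equation}\label{eq:hyp}
\max\Big\{1,\frac n{kg}\Big\}\cdot d^2\le c\,\eta^2\,\frac{\Lambda}{\log\Lambda}.
\end{equation}
Then there are a vector $\x$ with exactly $k$ non-zeros, all equal to $\pm1$ and in distinct groups, and a vector $\x'$ such that
\[
\X\x'=\X\x\qquad\text{and}\qquad\|\x'\|_{2,1}\le\eta\,\|\x\|_{2,1}.
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Let $\Lambda\ge3$ and let $\X$ have at most $d$ non-zeros per column. If some decoder satisfies \eqref{eq:guar}, then
\[
n\,d^2\ge\frac{c}{(C_1+2)^2}\cdot kg\cdot\frac{\Lambda}{\log\Lambda}.
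\]
If \eqref{eq:BP} recovers every $k$-block-sparse vector, the same bound holds with $C_1=0$.
\end{corollary}

\begin{proof}
In both cases $\X$ is injective on $k$-block-sparse vectors, so $n\ge kg$. If the bound fails, apply Theorem \ref{thm:lower} with $\eta=1/(C_1+2)$. Then \eqref{eq:BP} does not recover $\x$. Moreover, a decoder obeying \eqref{eq:guar} must output $\x$ on $\X\x=\X\x'$. Hence $\|\x-\x'\|_{2,1}\le C_1\|\x'\|_{2,1}$, which gives the contradiction $k\le(C_1+1)\eta k<k$.
\end{proof}

In the other direction, we have the following.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_\star$ such that, for all $k\ge1$, $L\ge C_\star$ and $g\ge L^2$, there is a matrix $\X\in\{0,1\}^{n\times Mg}$ with $d$ ones per column,
\[
n\le C_\star\,kg\qquad\text{and}\qquad d\le C_\star\Big(\sqrt L+\frac L{\log g}\Big),
\]
for which every solution of \eqref{eq:BP} satisfies \eqref{eq:guar} with $C_1=3$.
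\end{theorem}

We take $C_\star\ge3$. The two theorems answer the question up to a factor $O(\sqrt{\log\log(M/k)})$ in the following range.

\begin{corollary}\label{cor:both}
Fix $R\ge C_\star$, and let $k\ge L\ge C_\star$ and $g\ge L^2$. Let $d^\star$ be the least column sparsity of a real matrix with at most $Rkg$ rows for which \eqref{eq:BP} recovers every $k$-block-sparse vector. Then, with $c_R>0$ depending only on $R$,
\[
c_R\Big(\sqrt{\frac L{\log L}}+\frac L{\log g}\Big)\le d^\star\le C_\star\Big(\sqrt L+\frac L{\log g}\Big).
\]
\end{corollary}

\begin{proof}
It remains to prove $d^\star=\Omega_R(L/\log g)$, which is a standard count. We may assume $d\le k/2$, since $k\ge L$. Pick one column from each group. By injectivity, any $k+1$ of them are linearly independent, so a set of $k$ rows contains at most $k$ of their supports. A random set of $k$ rows contains each support with probability at least $(k/2n)^d$. Hence $M(k/2n)^d\le k$, and $d\ge L/\log(2Rg)$.
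\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Here is the plan, for $n=O(kg)$ and fixed $\eta$. We show that a typical column is close to a combination of $O(d^2)$ columns, with coefficients of small Euclidean norm. There are so many such combinations that a random set of about $k$ groups contains one with probability $e^{-O(d^2\log 2d)}$. When this exceeds $k/M$ by a constant factor, a single set of groups works for $k$ different columns. Their coefficient vectors then add up in the Euclidean way inside each group, which is cheap in $\ell_{2,1}$.

After appending zero rows if necessary, write $n=Rkg$ with $R\ge1$. Set
\[
\epsilon=\frac\eta{46},\qquad\rho=\frac kM,\qquad Q=\frac{8000Rd^4}{\epsilon^2},\qquad m=\Big\lceil\frac{Rd}{\epsilon^2}\Big\rceil,\qquad\bar\tau=\Big\lceil\frac pn\Big\rceil .
\]
Then $n/p=R\rho$, $\rho\le e^{-\Lambda}$ and $1+md\le Q$. For $c\le1$, condition \eqref{eq:hyp} gives $R\le\Lambda$, $\log Q=O(\log\Lambda)$ and $md=O(c\Lambda/\log\Lambda)$. For small enough $c$ we therefore have
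\begin{equation}\label{eq:budget}
n\le p\qquad\text{and}\qquad Q^{20md}\le e^{\Lambda}.
\end{equation}

The first difficulty is that the rows of $\X$ may overlap heavily. A \emph{tiling} is a partition of the non-zero positions of $\X$ into non-empty rectangles $\theta=\I_\theta\times\J_\theta$, with $\I_\theta\subseteq[n]$, $\J_\theta\subseteq[p]$ and width $\tau_\theta:=|\J_\theta|\le\bar\tau$. Let $\Theta(j)$ be the set of tiles with $j\in\J_\theta$, and put $H_\theta:=\log(Q\bar\tau/\tau_\theta)>0$. Every tiling satisfies
\begin{equation}\label{eq:count}
|\Theta(j)|\le d\qquad\text{and}\qquad\sum_\theta|\I_\theta|\,\tau_\theta\le pd.
\end{equation}
The next lemma finds tiles that are wide on average and share few columns.

\begin{lemma}\label{lem:tiling}
There is a tiling with $\sum_\theta\tau_\theta H_\theta\le2pd\log Q$ and
\begin{equation}\label{eq:overlap}
|\J_\theta\cap\J_{\theta'}|\le\frac{e^2\,\tau_\theta\tau_{\theta'}}{Q\bar\tau}\qquad\text{for all }\theta\ne\theta'.
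\end{equation}
\end{lemma}

\begin{proof}
Let $f(x)=x\log(Q\bar\tau/x)$ with $f(0)=0$, and choose a tiling that minimizes $\sum_\theta f(\tau_\theta)=\sum_\theta\tau_\theta H_\theta$. One candidate cuts each row into pieces of width $\bar\tau$ and at most one shorter piece. Since $x\log(\bar\tau/x)\le\bar\tau/e$ and $n\bar\tau\le2p$, its cost is at most $pd\log Q+n\bar\tau/e\le2pd\log Q$.

Suppose that $\theta\ne\theta'$ share $t\ge1$ columns, so that $\I_\theta\cap\I_{\theta'}=\emptyset$. Replace these two tiles by the non-empty ones among
\[
(\I_\theta\cup\I_{\theta'})\times(\J_\theta\cap\J_{\theta'}),\qquad\I_\theta\times(\J_\theta\setminus\J_{\theta'}),\qquad\I_{\theta'}\times(\J_{\theta'}\setminus\J_\theta).
\]
The result is a tiling. By concavity, $f(\tau_\theta)-f(\tau_\theta-t)\ge tf'(\tau_\theta)=t(H_\theta-1)$, and likewise for $\theta'$. Minimality gives $\log(Q\bar\tau/t)\ge H_\theta+H_{\theta'}-2$, which is \eqref{eq:overlap}.
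\end{proof}

The second difficulty is that the entries of $\X$ may have very different sizes. For weights $\omega\in[0,1]^p$, let $\Y=\X\operatorname{diag}(\omega)$. For a rectangle $\theta$, let $\bPi_\theta$ be the orthogonal projection of $\R^p$ onto the span of the rows $i\in\I_\theta$ of $\Y$, each restricted to $\J_\theta$. The next lemma and its proof extend the reweighting of Cohen et al.\ \cite[Theorem 2]{CLMMPS} from one matrix to several submatrices at once.

\begin{lemma}\label{lem:weights}
Given finitely many rectangles $\theta$ and numbers $\alpha_\theta>0$, there are weights such that $\bPi_\theta(j,j)\le\alpha_\theta$ for all $\theta$ and $j$, and at most $2\sum_\theta|\I_\theta|/\alpha_\theta$ weights differ from $1$.
\end{lemma}

\begin{proof}
The score $\bPi_\theta(j,j)$ is zero for $j\notin\J_\theta$. For $j\in\J_\theta$, it is the least $\lambda\ge0$ such that
\begin{equation}\label{eq:score}
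\omega_j^2(\X^T\mathbf v)_j^2\le\lambda\sum_{l\in\J_\theta}\omega_l^2(\X^T\mathbf v)_l^2\qquad\text{for all $\mathbf v$ supported on }\I_\theta.
\end{equation}
Start with all weights equal to $1$, and visit the columns cyclically forever. On visiting $j$, halve $\omega_j^2$ if $\bPi_\theta(j,j)>\alpha_\theta$ for some $\theta$. By \eqref{eq:score}, this lowers the scores of $j$ by at most a factor $2$, and lowers no score of another column. So at all times, every column modified so far has score above $\alpha_\theta/2$ in some $\theta$. The scores in $\theta$ sum to $\operatorname{rank}\bPi_\theta\le|\I_\theta|$, which gives the bound on the number of modified columns.

The weights decrease to a limit. A column with limiting weight $0$ has all scores $0$. Any other column is modified finitely often. For it, \eqref{eq:score} holds with $\lambda=\alpha_\theta$ at all later visits, and hence in the limit.
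\end{proof}

Apply Lemma \ref{lem:weights} to the tiles of Lemma \ref{lem:tiling}, with $\alpha_\theta=32d/\tau_\theta$, together with the rectangle $[n]\times[p]$, with bound $32n/p$. By \eqref{eq:count}, at most $p/8$ weights differ from $1$. Let $\bP$ be the orthogonal projection onto the row space of $\Y$. From now on $\theta$ ranges over tiles only. Projections are positive semidefinite, so for all $j,l$,
\begin{equation}\label{eq:caps}
|\bPi_\theta(j,l)|\le\frac{32d}{\tau_\theta}\qquad\text{and}\qquad\|\bP\be_l\|_2^2\le32R\rho .
\end{equation}
We now show that $\bS:=\sum_\theta\bPi_\theta$ acts almost as the identity on the row space. Comparing a Gram matrix with the identity in this way is familiar from rank bounds for design matrices \cite{BDWY}.

\begin{lemma}\label{lem:local}
$\|\bP(\bI-\bS)\|_F^2\le\epsilon^2\rho\,p$.
\end{lemma}

\begin{proof}
Let the columns of $\mathbf U$ list an orthonormal basis of the range of each $\bPi_\theta$, so that $\bS=\mathbf U\mathbf U^T$. Each row of $\Y$ is the sum of its restrictions to the tiles that meet it. Hence the range of $\bP$ lies in the range of $\bS$, and $\|\bP(\bI-\bS)\|_F^2$ is at most the sum of $(1-\lambda)^2$ over the non-zero eigenvalues $\lambda$ of $\bS$. These are also eigenvalues of $\mathbf U^T\mathbf U$, with the same multiplicities. Using \eqref{eq:caps} and then \eqref{eq:overlap},
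\begin{align*}
\|\bP(\bI-\bS)\|_F^2&\le\|\mathbf U^T\mathbf U-\bI\|_F^2=\sum_{\theta\ne\theta'}\operatorname{tr}(\bPi_\theta\bPi_{\theta'})\\
&\le\sum_{\theta\ne\theta'}\frac{(32d)^2\,|\J_\theta\cap\J_{\theta'}|^2}{\tau_\theta\tau_{\theta'}}
\le\frac{8000d^2}{Q\bar\tau}\sum_{\theta\ne\theta'}|\J_\theta\cap\J_{\theta'}|.
\end{align*}
The last sum is at most $pd^2$, and $p/\bar\tau\le n$. The total is at most $8000d^4n/Q=\epsilon^2\rho p$.
\end{proof}

Call a column $j$ \emph{regular} if $\omega_j=1$ and
\begin{equation}\label{eq:regular}
\|\bP(\bI-\bS)\be_j\|_2^2\le8\epsilon^2\rho,\qquad
\sum_{\theta\in\Theta(j)}H_\theta\le16d\log Q,\qquad
\sum_{\theta\in\Theta(j)}\tau_\theta\|\bPi_\theta\be_j\|_2^2\le8d .
\end{equation}
The averages over $j$ of the three left-hand sides are at most $\epsilon^2\rho$, $2d\log Q$ and $d$, by Lemma \ref{lem:local}, Lemma \ref{lem:tiling} and \eqref{eq:count}, respectively. By Markov's inequality, at least $p/2$ columns are regular.

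Say that a set of groups $\B\subseteq\model$ \emph{serves} column $j$ if
\begin{equation}\label{eq:serve}
\X\be_j=\Y(\ba+\bu+\w),\qquad\|\ba\|_{2,1}\le3\epsilon,\quad\|\bu\|_2\le3\epsilon,\quad\|\w\|_2\le37\epsilon\sqrt\rho,
\end{equation}
for some $\ba,\bu,\w$ with $\bu$ supported on the groups of $\B$. The next proof combines Maurey's sampling argument \cite{Pisier} with a second moment bound of the kind used for spread measures \cite{MNSZ}.

\begin{lemma}\label{lem:serve}
Let $\B$ contain each group independently with probability $\rho$. Then $\B$ serves any given regular column with probability at least $\frac14Q^{-17md}$.
\end{lemma}

\begin{proof}
Fix a regular $j$. Sums and products over $\theta$ below range over $\Theta(j)$.

\emph{Crowded groups.} Let $h=d^2/\epsilon^2$. Write $\bPi_\theta\be_j=\ba_\theta+\bb_\theta$, where $\ba_\theta$ is the restriction to the groups that contain more than $h$ columns of $\J_\theta$. There are at most $\tau_\theta/h$ such groups. Put $\ba=\sum_\theta\ba_\theta$ and $\bb=\sum_\theta\bb_\theta$, so that $\bS\be_j=\ba+\bb$. By \eqref{eq:CS}, \eqref{eq:regular} and Cauchy--Schwarz,
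\[
\|\ba\|_{2,1}\le\sum_\theta\sqrt{\tau_\theta/h}\,\|\bPi_\theta\be_j\|_2\le\sqrt{8d^2/h}\le3\epsilon .
\]

\emph{Sampling the rest.} Let $\mu_\theta=\max\{1,\|\bb_\theta\|_1\}$. Since $\|\bb_\theta\|_1^2\le\tau_\theta\|\bPi_\theta\be_j\|_2^2$, we have $\sum_\theta\mu_\theta^2\le9d$. A \emph{sample from $\theta$} is the random vector that equals $\mu_\theta\operatorname{sign}((\bb_\theta)_l)\,\be_l$ with probability $|(\bb_\theta)_l|/\mu_\theta$ for each $l$, and equals $\mathbf 0$ with the remaining probability. Its mean is $\bb_\theta$. By \eqref{eq:caps} and $1/\bar\tau\le R\rho$, it lands in any given group with probability at most
\begin{equation}\label{eq:spread}
h\cdot\frac{32d}{\tau_\theta}=\frac{32d^3}{\epsilon^2}\cdot\frac{e^{H_\theta}}{Q\bar\tau}\le e^{H_\theta}\rho .
\end{equation}
Draw $m$ samples from each $\theta$, all independently. Let $\bu$ be their sum divided by $m$, and let $\T$ be the set of groups in which they land. Then $\E\bu=\bb$ and, by \eqref{eq:caps},
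\[
\E\|\bP(\bu-\bb)\|_2^2\le\frac1m\sum_\theta\mu_\theta^2\cdot32R\rho\le288\epsilon^2\rho .
\]
Call the outcome \emph{good} if $\|\bP(\bu-\bb)\|_2\le34\epsilon\sqrt\rho$ and no two samples land in the same group. The first condition fails with probability at most $1/4$. By \eqref{eq:spread}, \eqref{eq:regular} and \eqref{eq:budget}, the second fails with probability at most $(md)^2Q^{16d}e^{-\Lambda}\le1/4$.

For a good outcome, $\|\bu\|_2^2\le9d/m\le9\epsilon^2$. Moreover,
\[
\w:=\bP(\be_j-\ba-\bu)=\bP(\bI-\bS)\be_j+\bP(\bb-\bu)
\]
has norm at most $37\epsilon\sqrt\rho$. Since $\Y\bP=\Y$ and $\Y\be_j=\X\be_j$, we obtain \eqref{eq:serve}. So $\B$ serves $j$ whenever it contains the set $\T$ of a good outcome.

\emph{Second moment.} Define
\[
F(\B)=\E_{\rm samples}\big[\mathbf 1\{\text{good}\}\,\mathbf 1\{\T\subseteq\B\}\,\rho^{-|\T|}\big].
\]
Then $\E F\ge1/2$ and $\E F^2\le\E\rho^{-|\T\cap\T'|}$, where $\T'$ is an independent copy of $\T$. Condition on $\T'$, which has at most $md$ elements. The size of $\T\cap\T'$ is at most the number of samples that land in $\T'$. By independence, \eqref{eq:spread} and \eqref{eq:regular},
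\[
\E F^2\le\prod_\theta\big(1+md\,e^{H_\theta}\big)^m\le\prod_\theta\big(Qe^{H_\theta}\big)^m\le Q^{17md}.
\]
Hence $\Pr(F>0)\ge(\E F)^2/\E F^2\ge\frac14Q^{-17md}$.
\end{proof}

We can now finish. By \eqref{eq:budget}, the probability in Lemma \ref{lem:serve} is at least $3e^{-\Lambda}$. By the Chernoff bound, $\Pr(|\B|>4k)\le e^{-k}\le e^{-\Lambda}$. So for each regular $j$, with probability at least $2e^{-\Lambda}\ge2k/M$, the set $\B$ serves $j$ and has at most $4k$ groups.

At least $M/2$ groups contain a regular column, and we choose one such column in each. By averaging, some $\B$ with $|\B|\le4k$ serves a set $\J$ of $k$ chosen columns. For $j\in\J$, take $\ba_j,\bu_j,\w_j$ as in \eqref{eq:serve}. With independent uniform signs $\xi_j$, put
\[
\x=\sum_{j\in\J}\xi_j\be_j,\qquad\x'=\operatorname{diag}(\omega)\sum_{j\in\J}\xi_j(\ba_j+\bu_j+\w_j).
\]
Then $\X\x'=\X\x$. The weights do not increase the $\ell_{2,1}$-norm, so \eqref{eq:CS} gives
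\[
\E\|\x'\|_{2,1}\le\sum_j\|\ba_j\|_{2,1}+\Big(4k\sum_j\|\bu_j\|_2^2\Big)^{1/2}+\Big(M\sum_j\|\w_j\|_2^2\Big)^{1/2}\le(3+6+37)\,\epsilon k=\eta k.
\]
Since $\|\x\|_{2,1}=k$, some choice of signs proves the theorem.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We first treat $L^2\le g\le e^{\sqrt L}$, with entries in $\{0,\pm1\}$. The constants are chosen in this order: a small $\delta\in(0,1)$, a large integer $T$, large $R$ and $D$, and finally the lower bound on $L$. The letter $C$ denotes absolute constants that depend on none of these. Let $d=\lceil DL/\log g\rceil$, and let $n\in[Rkg,2Rkg]$ be a multiple of $d$. Then
\begin{equation}\label{eq:d}
D\log g\le d\le\sqrt g .
\end{equation}
Split the rows into $d$ equal bands. The random matrix $\A\in\R^{n\times p}$ has one non-zero per column in each band. Its position and sign are uniform, independently over columns and bands.

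A \emph{window} is a union of $Tk$ groups. It has at most $n$ columns, and there are at most $e^{TkL}$ windows. The function $\mathcal H(m)=m\log(en/m)$ increases on $(0,n]$, and $\mathcal H(kd)\ge\frac12kd\log g\ge DkL/2$. Hence
\begin{equation}\label{eq:windows}
\#\{\text{windows}\}\le\exp\big(2T\mathcal H(m)/D\big)\qquad\text{for }kd\le m\le n.
\end{equation}

\begin{lemma}\label{lem:random}
With probability at least $3/4$, the following hold for every window $\mathcal W$ and every integer $m\ge kd$.
\begin{itemize}
\item[(i)] If $\y$ and $\z$ have at most $m$ non-zeros each, and $\z$ is supported in $\mathcal W$, then
\[
|\y^T\A\z|\le C\big(\sqrt d\,(m/n)^{1/4}\|\y\|_2\|\z\|_2+m\|\y\|_\infty\|\z\|_\infty\big).
\]
\item[(ii)] Any set of at most $m$ rows has at most $\delta dm$ non-zeros in the columns of $\mathcal W$.
\item[(iii)] Every $\B\subseteq\mathcal W$ with $|\B|\le\delta^2n/(9d)$ satisfies $|\Gamma(\B)|\ge(1-\delta)d|\B|$.
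\end{itemize}
\end{lemma}

\begin{proof}
In (i) and (ii) it suffices to treat $m\le n$.

(i) Fix $\y,\z$ with Euclidean norms at most $1$, $\|\y\|_\infty\le u$ and $\|\z\|_\infty\le v$. Let $\ell=\log(en/m)$, $B=\sqrt d(m/n)^{1/4}+muv$ and $\lambda=m\ell/(4B)$. By independence,
\[
\log\E e^{\lambda\y^T\A\z}\le\frac dn\sum_{i,j}\big(\cosh(\lambda y_iz_j)-1\big)\le\frac{d\lambda^2}{2n}e^{\lambda uv}\le\frac m{32}\,\ell^2e^{1/2-\ell/4}\le m .
\]
So $\y^T\A\z>60B$ with probability at most $e^{-14\mathcal H(m)}$. For fixed supports and fixed $u,v$, the admissible $\y$ and $\z$ form two symmetric convex bodies. Each has a $\frac14$-net of size at most $9^m$ in its own norm, and the maximum of $\y^T\A\z$ over the bodies is at most twice its maximum over the nets. By homogeneity and rounding, it suffices to let $u,v$ be powers of $2$ in $[m^{-1/2},1]$. By \eqref{eq:windows}, there are at most $e^{3\mathcal H(m)}m^281^m\le e^{9\mathcal H(m)}$ choices of window, supports, $u$, $v$ and net points. The failure probability for this $m$ is at most $e^{-5m}$.

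(ii) For a window and $m$ rows, the count is a sum of independent indicators with mean at most $Tdm/R$. If $R\ge e^2T/\delta$, it exceeds $\delta dm$ with probability at most $e^{-\delta dm}$. By \eqref{eq:d}, $\mathcal H(m)\le2m\log g\le2dm/D$. So there are at most $e^{2\mathcal H(m)}\le e^{\delta dm/2}$ choices, and the failure probability is at most $e^{-\delta dm/2}$.

(iii) Let $|\B|=b\ge1$, and now put $m=db$. Reveal the $m$ non-zeros of these columns in turn. Each falls in an occupied row with conditional probability at most $m/n\le\delta^2/9$. Thus $\B$ fails with probability at most
\[
\big(em/(\delta n)\big)^{\delta m}\le(m/n)^{\delta m/2}\le e^{-\delta\mathcal H(m)/3}.
\]
There are at most $(en/b)^b\exp(2T\mathcal H(m)/D)$ sets to consider. For $b\ge k$ this follows from \eqref{eq:windows}. For $b<k$ it follows from $\binom pb\le(en/b)^be^{bL}$ and $\mathcal H(m)\ge\frac12db\log g\ge DbL/2$. Also $b\log(en/b)\le\mathcal H(m)(1+\log d)/d$. For large $D$, the failure probability for this $b$ is therefore at most $e^{-\delta db/6}$.

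Summing the three bounds over $m$ and $b$ proves the lemma.
\end{proof}

Assume (i)--(iii), and put $b_t=2^tk$ and $a_t=db_t$ for $t\ge0$. The next estimate adapts the Kahn--Szemer\'edi method \cite{FKS} to vectors whose scales start at $k$ and $kd$.

\begin{lemma}\label{lem:scales}
Let $(\alpha_s)$ and $(\zeta_t)$ be non-negative sequences of Euclidean norm at most $1$. Let the vectors $\y^s$ have disjoint supports of size at most $a_s$, with $\|\y^s\|_\infty\le\alpha_s/\sqrt{a_s}$. Let the vectors $\z^t$ have disjoint supports of size at most $b_t$, all in one window, with $\|\z^t\|_\infty\le\zeta_t/\sqrt{b_t}$. Suppose that $\y^s=\mathbf 0$ if $a_s>\kappa n$, and $\z^t=\mathbf 0$ if $b_t>\kappa n$. Then, for every integer $r\ge0$,
\[
\Big|\sum_{s,t:\,t>s+r}(\y^s)^T\A\z^t\Big|\le C\sqrt d\,\big(2^{-r/2}+\kappa^{1/4}+\sqrt\delta\big).
\]
\end{lemma}

\begin{proof}
We split the pairs into three classes, and use that $\sum_s\alpha_s\zeta_{s+q}\le1$ for each $q$.

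For pairs with $b_t\le a_s$, fix $s$ and apply (i), with $m=2a_s$, to $\y^s$ and the sum of the relevant $\z^t$. This gives
\[
C\sqrt d\,\alpha_s\Big((a_s/n)^{1/4}+\sum_{t>s+r}2^{-(t-s)/2}\zeta_t\Big).
\]
The sum over $s$ with $a_s\le\kappa n$ is at most $C\sqrt d(\kappa^{1/4}+2^{-r/2})$.

For pairs with $a_s<b_t\le\delta da_s$, fix $t$ and apply (i), with $m=2b_t$, to $\z^t$ and the sum of the relevant $\y^s$. This gives
\[
C\zeta_t\Big(\sqrt d\,(b_t/n)^{1/4}+\sum_{s:\,b_t\le\delta da_s}\alpha_s\sqrt{b_t/a_s}\Big).
\]
The factors $\sqrt{b_t/a_s}$ are geometric in $t-s$ and at most $\sqrt{\delta d}$. The total is at most $C\sqrt d(\kappa^{1/4}+\sqrt\delta)$.

The remaining pairs have $b_t>\delta da_s$. By (ii), each contributes at most $\delta d\sqrt{a_s/b_t}\,\alpha_s\zeta_t$. These coefficients are again geometric in $t-s$ and at most $\sqrt{\delta d}$, so the total is at most $C\sqrt{\delta d}$.
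\end{proof}

For an integer $q\ge1$, define
\[
\mathcal K_q=\{\bu:\|\bu\|_2\le1,\ \|\bu\|_\infty\le q^{-1/2}\},\qquad\|\z\|_{(q)}=\max_{\bu\in\mathcal K_q}\bu^T\z\le\min\{\|\z\|_2,\ \|\z\|_1/\sqrt q\}.
\]
Krahmer and Ward \cite{KW} used such interpolation norms to embed finite sets with sparse matrices. We need a statement that is uniform over windows.

\begin{lemma}\label{lem:iso}
There are absolute constants $c_0,C_0>0$, independent of $T$, such that with positive probability every $\z$ supported in a window satisfies
\[
c_0\sqrt d\,\|\z\|_{(k)}\le\|\A\z\|_{(kd)}\le C_0\sqrt d\,\|\z\|_{(k)}.
\]
\end{lemma}

\begin{proof}
Order the coordinates of $\z$ by decreasing magnitude. Let $\z^0$ keep the first $k$ of them, and let $\z^t$ keep those with rank in $(b_{t-1},b_t]$.

\emph{Upper bound.} For $\z\in\mathcal K_k$ we have $b_0\|\z^0\|_\infty^2\le1$, and $b_t\|\z^t\|_\infty^2\le4\|\z^{t-1}\|_2^2$ for $t\ge1$. So the sequence $\zeta_t=\sqrt{b_t}\|\z^t\|_\infty$ has norm at most $3$. Decompose $\y\in\mathcal K_{kd}$ in the same way, with $a_s$ in place of $b_t$, obtaining a sequence $(\alpha_s)$. Since each column has $d$ non-zeros, a pair with $t\le s$ contributes at most $\sqrt d\,2^{(t-s)/2}\alpha_s\zeta_t$ to $\y^T\A\z$. Lemma \ref{lem:scales} with $r=0$ and $\kappa=2$ covers the other pairs. Hence $\|\A\z\|_{(kd)}\le C\sqrt d$.

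For a general $\z$ with $\|\z\|_{(k)}=1$, we have
\begin{equation}\label{eq:split}
\|\z^0\|_1\le\sqrt k\qquad\text{and}\qquad\z-\z^0\in\mathcal K_k .
\end{equation}
The first claim follows by testing against $\operatorname{sign}(\z^0)/\sqrt k$, and it gives $\|\z-\z^0\|_\infty\le k^{-1/2}$. If $\|\z-\z^0\|_2>1$, then testing against the normalization of $\z-\z^0$ would give $\|\z\|_{(k)}>1$. Finally, $\|\A\z^0\|_{(kd)}\le d\|\z^0\|_1/\sqrt{kd}\le\sqrt d$. This proves the upper bound.

\emph{Lower bound for sparse vectors.} Let $b_\star$ be the largest $b_t$ not exceeding $\delta^2n/(9d)$. By \eqref{eq:d}, it exists and $b_\star\ge2k$. Let $\z\ne\mathbf 0$ have at most $b_\star$ non-zeros. Put $\gamma_t=\|\z^t\|_1/\sqrt{b_t}$, and scale $\z$ so that $\sum_t\gamma_t^2=1$. Set $\zeta_0=\gamma_0$, and $\zeta_t=\sqrt{b_t}\|\z^t\|_\infty\le3\gamma_{t-1}$ for $t\ge1$. Then $\|\zeta\|_2\le4$ and $\|\z\|_{(k)}\le\gamma_0+\|\z-\z^0\|_2\le4$.

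As in \cite{BGIKS}, assign each row of $\Gamma(\operatorname{supp}\z)$ to the first column that meets it, in our order. If row $i$ is assigned to $j\in\operatorname{supp}\z^s$, put $y_i^s=A_{ij}\operatorname{sign}(z_j)\gamma_s/\sqrt{a_s}$. All other entries of $\y^s$ are zero. Then $\y=\sum_s\y^s\in\mathcal K_{kd}$, and $(\y^s)^T\A\z^t=0$ for $t<s$.

Let $\nu_j$ count the non-zeros of column $j$ in rows assigned to earlier columns. By (iii), the first $b$ of these counts sum to at most $\delta db$. Therefore
\[
\sum_j\nu_j|z_j^t|\le\delta d\sqrt{b_t}\,\zeta_t ,
\]
by summation by parts for $t=0$, and directly for $t\ge1$. It follows that
\[
\sum_{s\le t\le s+r}(\y^s)^T\A\z^t\ge\sum_s\frac{\gamma_s}{\sqrt{a_s}}\Big(d\|\z^s\|_1-2\delta d\sum_{t=s}^{s+r}\sqrt{b_t}\,\zeta_t\Big)\ge\sqrt d\,\big(1-C\delta2^{r/2}\big).
\]
The pairs with $t>s+r$ do not involve $\z^0$, and Lemma \ref{lem:scales} bounds them with $\kappa=\delta^2$. Taking $r=\lceil\log_2(1/\delta)\rceil$ yields $\y^T\A\z\ge\sqrt d(1-C\sqrt\delta)$. We fix $\delta$ so that this is at least $\sqrt d/2$. Thus
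\begin{equation}\label{eq:sparse}
\|\A\z\|_{(kd)}\ge\tfrac18\sqrt d\,\|\z\|_{(k)}\qquad\text{for all $b_\star$-sparse $\z$ in a window.}
\end{equation}

\emph{Lower bound in general.} Fix $\z$ in a window with $\|\z\|_{(k)}=1$. Write $\z=\z'+\z''$, where $\z'$ keeps the $b_\star$ largest coordinates. Let $c_1=1/(16(C_0+1))$. If $\|\z''\|_2\le c_1$, then \eqref{eq:sparse} and the upper bound give $\|\A\z\|_{(kd)}\ge\sqrt d/16$ on the event of Lemma \ref{lem:random}.

Otherwise we use the unconditioned law of $\A$. By \eqref{eq:split}, $c_1<\|\z''\|_2\le1$ and $\|\z''\|_\infty^2\le2/b_\star\le36d/(\delta^2n)$. Hence, for every row $i$,
\[
\E(\A\z'')_i^2\ge c_1^2\,d/n\qquad\text{and}\qquad\E(\A\z'')_i^4\le(3+36/\delta^2)(d/n)^2 .
\]
H\"older's inequality gives $\E\|\A\z''\|_1\ge c_2\sqrt{dn}$ for an absolute $c_2>0$. Condition on the columns in the support of $\z'$. By the symmetry of $\A\z''$, the conditional mean of $\|\A\z\|_1$ is also at least $c_2\sqrt{dn}$. Resampling one non-zero of column $j$ changes $\|\A\z\|_1$ by at most $2|z_j|$. By McDiarmid's inequality, except with probability $e^{-c_2^2n/8}$,
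\[
\|\A\z\|_{(kd)}\ge\|\A\z\|_1/\sqrt n\ge c_2\sqrt d/2 .
\]
Let $2c_0=\min\{1/16,c_2/2\}$. In each window, take a $(c_0/C_0)$-net of the unit sphere of $\|\cdot\|_{(k)}$. Altogether the nets have at most $e^{TkL}(3C_0/c_0)^{Tkg}$ points. Since $L\le g$ and $n\ge Rkg$, a union bound applies for large $R$. With probability at least $1/2$, Lemma \ref{lem:random} holds and every net point satisfies $\|\A\z\|_{(kd)}\ge2c_0\sqrt d$. The upper bound extends this to the whole sphere, with $c_0$ in place of $2c_0$.
\end{proof}

Fix such an $\A$, and let $\z\in\ker\A$. Sort the groups by decreasing $\|\z_\G\|_2$, and cut them into consecutive batches $\mathcal W_0,\mathcal W_1,\dots$ of $Tk$ groups, the last possibly smaller. Then $\|\z_{\mathcal W_l}\|_2\le\|\z_{\mathcal W_{l-1}}\|_{2,1}/\sqrt{Tk}$. Let $\mathcal S$ consist of the first $k$ groups. Testing against $k^{-1/2}\sum_{\G\in\mathcal S}\z_\G/\|\z_\G\|_2\in\mathcal K_k$, with zero groups omitted, and using $\A\z_{\mathcal W_0}=-\sum_{l\ge1}\A\z_{\mathcal W_l}$, we get
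\[
\|\z_{\mathcal S}\|_{2,1}\le\sqrt k\,\|\z_{\mathcal W_0}\|_{(k)}\le\frac{C_0\sqrt k}{c_0}\sum_{l\ge1}\|\z_{\mathcal W_l}\|_2\le\frac{C_0}{c_0\sqrt T}\,\|\z\|_{2,1}.
\]
For $T\ge(8C_0/c_0)^2$, this is the group null-space property with constant $1/8$.

Now let $g>e^{\sqrt L}$. Build $\A$ for the group size $g_0=\lfloor e^{\sqrt L}\rfloor$, and let $q=\lceil g/g_0\rceil$. Regard a signal with groups of size $g_0q$ as a matrix $\mathbf Z\in\R^{Mg_0\times q}$, and measure $\A\mathbf Z$. The column sparsity is still $d=O(\sqrt L)$. We transfer the null-space property by averaging, in the spirit of \cite{FG,LL}. If $\A\mathbf Z=\mathbf 0$, then $\mathbf Z\boldsymbol\xi\in\ker\A$ for a standard Gaussian $\boldsymbol\xi\in\R^q$, and
\[
\sqrt{2/\pi}\,\|\mathbf Z_\G\|_F\le\E\|\mathbf Z_\G\boldsymbol\xi\|_2\le\|\mathbf Z_\G\|_F .
\]
The left inequality follows from the singular value decomposition and the concavity of the square root. Taking expectations in the null-space property of $\A$ gives that property for the new matrix, with constant $\frac18\sqrt{\pi/2}<\frac16$. Deleting columns until each group has size $g$ preserves it.

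In either case, stack the positive and the negative part of the signed matrix to obtain a binary $\X$. It has $d$ ones per column and at most $8Rkg$ rows, and its kernel lies in that of the signed matrix. The null-space constant $1/6$ gives $C_1=3$.\qed

\section{Comparison to state-of-the-art}

Table \ref{tab} collects the parameters. The entry for \cite{source} results from using an expansion parameter of order $1/g$ in the construction of \cite{IR}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Guarantee and decoder & Rows $n$ & Column sparsity $d$\\
\midrule
\cite{IR} & $\ell_1/\ell_1$, non-convex & $O(kg\lambda)$ & $O(\lambda)$\\
\cite{source} with \cite{IR} & $\ell_{2,1}/\ell_{2,1}$, program \eqref{eq:BP} & $O(kg^3\lambda)$ & $O(g\lambda)$\\
Theorem \ref{thm:upper} & $\ell_{2,1}/\ell_{2,1}$, program \eqref{eq:BP} & $O(kg)$ & $O(\lambda+\sqrt L)$\\
Corollary \ref{cor:lower} & $\ell_{2,1}/\ell_{2,1}$, any decoder & if $O(kg)$ & then $\Omega(\sqrt{L/\log L})$\\
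\bottomrule
\end{tabular}
\caption{Constant-factor uniform recovery for large $L$, $k\ge L$ and $g\ge L^2$. Here $\lambda=1+L/\log g$.}\label{tab}
\end{table}

\begin{remark}
Let $g=M$ and $k\ge L\to\infty$. The expanders of \cite{IR} have $d=O(1)$ and $n=O(kg)$, and admit a decoder with a constant $\ell_1/\ell_1$ factor. By Corollary \ref{cor:lower}, on every matrix with these parameters the program \eqref{eq:BP} fails to recover some $k$-block-sparse vector, and every decoder has $\ell_{2,1}/\ell_{2,1}$ factor $\Omega(\sqrt{L/\log L})$. The obstruction thus comes from the norm, and changing the algorithm does not remove it.
\end{remark}

The lower bounds of \cite{ADR,DU} for block-sparse recovery concern the number of rows only. The column sparsity bounds of \cite{Nachin,NN} assume a restricted isometry property, which recovery from exact measurements does not require. For model RIP-1 with $O(kg)$ rows, the trade-off of \cite{Nachin} (see \cite[Theorem 5]{IR}) gives $d=\Omega(L/\log g)$. Like the count in Corollary \ref{cor:both}, this becomes trivial as $g$ grows, whereas Theorem \ref{thm:lower} does not weaken with $g$. On the constructive side, the Euclidean block RIP of \cite{BDN} uses column sparsity of order $kL$, up to polylogarithmic factors.

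Two other lines of work are close to Section \ref{sec:lower}. Guruswami, Manohar and Mosheiff \cite{GMM} find compressible kernel vectors of \emph{random} sparse matrices by cancelling a column against its neighbours and correcting the remainder. They use a tree-like neighbourhood and a bound on the least singular value. Lemmas \ref{lem:tiling}--\ref{lem:local} provide such a cancellation for arbitrary matrices, where neither is available.

More recently, Huang, Rudelson and Tikhomirov \cite{HRT} showed that well-invertible column subsets of sparse matrices are rare, and Beretta et al.\ \cite[Theorem 1.3]{BBGMSW} proved that isotropic oblivious injections of $r$-dimensional subspaces into $O(r)$ dimensions need sparsity $\Omega(\sqrt{\log r/\log\log r})$. Both results assume limited overlaps between supports, and both concern singular values. Although the second formula resembles ours, our statement concerns the kernel, needs no overlap condition, and is governed by $M/k$ rather than by a dimension. By Theorem \ref{thm:upper}, $d$ need not grow with $kg$ at all.

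\section{Conclusions}

For $k\ge L$ and $g\ge e^{\sqrt L}$, uniform recovery by $\ell_{2,1}$ minimization from $O(kg)$ measurements needs $L^{1/2+o(1)}$ non-zeros per column as $L\to\infty$, and that many suffice. The convex guarantee of \cite{source} therefore cannot be brought down to the constant degree that non-convex decoders allow.

Our bounds leave a factor $\sqrt{\log L}$ in the degree. We also have not determined the optimal degree when $k$ is much smaller than $L$, or the optimal number of rows when $d$ is much smaller than $\sqrt L$.

\end{document}
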